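# Minimal Variance versus Minimal Error Aggregation: A sharp, non-asymptotic separation of learning rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The predictions of $n$ black-box models can be combined with the weights of least error (MEA), or with the sum-to-one weights of least variance (MVA). Bourdais and Owhadi argued that the MVA is easier to learn from $N$ observations, on the basis of rates $1/N$ and $1/\sqrt N$ for the two empirical aggregates. Under their assumptions, both rates are in fact $1/N$.

We prove a worst-case separation that holds for every learning procedure. Assume that the target is square integrable, that linear combinations of the model errors have kurtosis at most $\kappa\ge6$, and that $N\gtrsim\kappa(n+\ell)$, where $\ell=\log(8/\delta)$ and $\delta\le1/8$. At confidence $1-\delta$, and in units of the MVA loss, the minimax excess loss is of order $\kappa(n+\ell)/N$ against the MVA and $\kappa n/N+\sqrt{\kappa\ell/N}$ against the MEA. A single aggregate attains both rates.

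We also treat $\beta$-Hölder weights that depend on a uniform input in $[0,1]^d$, for fixed $n$, well-conditioned errors of size $\epsilon$ and a target of bounded conditional second moment. The two rates, in expectation, become $N^{-2\beta/(2\beta+d)}$ and $\min\{1,(N\epsilon^{d/\beta})^{-2\beta/(4\beta+d)}\}$.

## 1 Introduction

When several solvers or learned models predict one quantity, validation data can be used to combine them in two ways. Minimal Empirical Error Aggregation (MEEA) regresses the target on the predictions. Minimal Empirical Variance Aggregation (MEVA) estimates the second moments of the errors and picks the best weights that sum to one.

The main theorem of Bourdais & Owhadi (2024) states that MEVA approaches its limiting loss at rate $1/N$, and MEEA at rate $1/\sqrt N$. They conclude that variance minimization is the more robust task, and suggest that its advantage grows when the weights depend on an input. Their theorem is asymptotic and gives only upper bounds, so it does not establish either conclusion. We prove both in the minimax sense.

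**Related work.** The two aggregates go back to Bates & Granger (1969) and Granger & Ramanathan (1984). Linear aggregation has the classical rate $n/N$ (Tsybakov, 2003). This rate survives heavy tails when the residual and all regressors have controlled kurtosis (Audibert & Catoni, 2011; Lecué & Mendelson, 2016; Lugosi & Mendelson, 2020; Depersin, 2020), and El Hanchi et al. (2024) give lower bounds at fixed confidence. Our rate for the MVA belongs to this theory, and we do not claim it as new. The theory does not cover the MEA here, because the regressors contain the target, whose kurtosis is unrestricted.

For arbitrary regressors, procedures that return linear functions fail (Shamir, 2015). Nonlinear ones succeed when the response has a uniformly bounded conditional moment (Forster & Warmuth, 2002; Mourtada et al., 2021; Tajdini et al., 2026). The closest result is the high-probability bound of Mourtada et al. (2021). Balanced against the cost of clipping the response, it leads here to the order $\sqrt{\kappa(n\log(N/n)+\ell)/N}$. We remove both the logarithm and the number of models from the square root, and prove that what remains is necessary. Slow rates under unconditional moment assumptions also appear in Audibert (2009), for competing with the best single model.

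**Contributions.** For errors of bounded kurtosis, we obtain the following results.

- **A sharp separation.** For $N\gtrsim\kappa(n+\ell)$, Theorem 1 gives both minimax rates up to absolute constants, in terms of $N$, $n$, $\kappa$, $\delta$ and the gap between the two benchmarks. It identifies when MEVA is rate optimal at fixed confidence, even against the MEA.
- **One aggregate for both benchmarks.** A robust MEVA followed by a one-dimensional monotone correction attains both rates, given $\kappa$ and $\delta$. No choice of weights alone can do so.
- **Weights that depend on the input.** Under smoothness and conditioning assumptions, Theorem 2 shows that learning the MEA has a worse exponent and an effective sample size of only $N\epsilon^{d/\beta}$.

Section 2 examines the earlier theorem and gives two examples. Section 3 states the results and describes the aggregate. The appendices contain the proofs.

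## 2 Learning the minimal error aggregation

### 2.1 The two benchmarks

Let $Y\in\mathbb R$ be the target and $M\in\mathbb R^n$, $n\ge2$, the vector of predictions, both square integrable. Let $Z=M-Y\mathbf 1$ be the vector of errors. We assume that $A=\mathbb E[ZZ^T]$ and $\Gamma=\mathbb E[MM^T]$ are invertible.

Write $\mathcal L(f)=\mathbb E[(Y-f(M))^2]$, and $\mathcal L(\alpha)$ when $f(M)=\alpha^TM$. The MEA $\alpha^*$ minimizes $\mathcal L$ over $\mathbb R^n$. The MVA $\alpha_V=A^{-1}\mathbf 1/(\mathbf 1^TA^{-1}\mathbf 1)$ minimizes it subject to $\mathbf 1^T\alpha=1$. Set
$$\sigma^2=\mathcal L(\alpha_V)>0,\qquad \lambda=\mathcal L(\alpha^*)/\sigma^2\in[0,1].$$
Given $N$ i.i.d. observations $(M^i,Y^i)$, MEEA $\hat\alpha_E$ and MEVA $\hat\alpha_V$ solve the same two problems for the empirical law. We write $\|\cdot\|_q$ for $L^q$ norms, $\|\cdot\|=\|\cdot\|_2$, and $[x]_T$ for $x$ clipped to $[-T,T]$.

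### 2.2 Empirical aggregation

The theorem of Bourdais and Owhadi reads
$$\mathcal L(\hat\alpha_V)=\tfrac1\lambda\mathcal L(\alpha^*)+K_N^V/N,\qquad \mathcal L(\hat\alpha_E)=\mathcal L(\alpha^*)+K_N^E/\sqrt N,$$
where $K^V_N$ and $K^E_N$ converge in distribution. Its proof applies the central limit theorem to the second moments of $(Y,Z)$, and so uses finite fourth moments.

Let $\hat\Gamma$ be the empirical version of $\Gamma$, and let $g_N=N^{-1}\sum_iM^i(Y^i-\alpha^{*T}M^i)$. The normal equations give
$$\mathcal L(\hat\alpha_E)-\mathcal L(\alpha^*)=g_N^T\hat\Gamma^{-1}\Gamma\hat\Gamma^{-1}g_N.\tag{1}$$
Since $g_N$ is centered, this is $O_P(1/N)$ under finite fourth moments. Hence $K_N^E\to0$, and the theorem does not separate the two methods. A separation appears once only the errors are required to be well behaved.

**Pathological example: A heavy-tailed target.** Let $\mathbb P(W>w)=w^{-\nu}$ for $w\ge1$, with $2<\nu<3$. Independently, let $G\sim\mathcal N(0,I_{n-1})$ and let $\varsigma$ be a random sign. Take
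$$M=W\mathbf 1+(0,G),\qquad Y=W+\varsigma\sqrt W.$$
Then $\mathbb E[Y|M]=M_1$, so $\lambda=1$. The errors have four moments, so MEVA has excess loss $O_P(1/N)$ (Appendix A.4).

The variable $\varsigma W^{3/2}$ has tail index $2\nu/3<2$. Hence $N^{1-3/(2\nu)}g_N$ converges in law to $S\mathbf 1$, with $S$ symmetric, stable and nondegenerate. By (1), the excess loss of MEEA has exact order $N^{-(2-3/\nu)}$. Every exponent in $(1/2,1)$ occurs.

**Pathological example: An unseen spike.** Let $B_p$ equal $\pm1$ with probability $p/2$ each, and $0$ otherwise. With $B_p,G,\varsigma$ independent, define
$$M=p^{-1/2}B_p\mathbf 1+\epsilon(0,G),\qquad Y=(1+\epsilon\vartheta)M_1+\epsilon\varsigma.\tag{2}$$
The models are unbiased, all moments are finite, and $\mathbb E[Y|M]=\alpha^{*T}M$, where
$$\alpha^*=(1+\epsilon\vartheta)e_1,\qquad\alpha_V=e_1,\qquad \sigma^2=\epsilon^2(1+\vartheta^2),\qquad\lambda=(1+\vartheta^2)^{-1}.\tag{3}$$
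Moreover $\mathbb E Z_1^4=\epsilon^4(1+6\vartheta^2+\vartheta^4/p)$. The errors therefore keep bounded kurtosis while the relative advantage of the MEA is as large as $\sqrt p$.

When $p\approx1/N$, there is a constant probability that the sample contains no spike. The sign of $\vartheta$ is then invisible to every procedure, which produces the rate $1/\sqrt N$.

## 3 Separating the two aggregations

### 3.1 Assumptions on the error

Let $\mathcal P(\kappa,\lambda_0)$ be the set of laws as in Section 2.1 with $\lambda\ge\lambda_0$ and
$$\mathbb E[(v^TZ)^4]\le\kappa\,(v^TAv)^2\quad\text{for all }v\in\mathbb R^n.\tag{4}$$
Gaussian errors satisfy (4) with $\kappa=3$, and any errors with four moments satisfy it for some $\kappa$. The errors may be biased, correlated and dependent on $Y$.

A *procedure* maps the sample to an arbitrary function $\hat f$ of $M$. Fix $\delta$. A procedure has *regret at most $r$* against a benchmark $\alpha\in\{\alpha_V,\alpha^*\}$ if
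$$\mathbb P\big(\mathcal L(\hat f)\le\mathcal L(\alpha)+r\sigma^2\big)\ge1-\delta\quad\text{for every law in }\mathcal P(\kappa,\lambda_0).$$
Let $\mathfrak R_V$ and $\mathfrak R_E$ be the infima of the achievable $r$ against $\alpha_V$ and $\alpha^*$ respectively.

### 3.2 A theorem on the gap between MVA and MEA

In this theorem and in Appendices A and B, $c$, $C$ and the constants implicit in $\asymp$ are positive and absolute.

**Theorem 1.** *Let $n\ge2$, $\kappa\ge6$, $\lambda_0\in[0,1]$, $0<\delta\le1/8$ and $\ell=\log(8/\delta)$.*

*(a) If $N\ge C\kappa(n+\ell)$, then for every law in $\mathcal P(\kappa,0)$ the aggregate of Section 3.3 satisfies, with probability at least $1-\delta$,*
$$\mathcal L(\hat f)\le\min\Big\{\mathcal L(\alpha_V),\ \mathcal L(\alpha^*)+C\sigma^2\sqrt{\frac{\kappa\ell}N}\Big\}+C\sigma^2\frac{\kappa(n+\ell)}N.$$

*(b) If $N\ge C\kappa(n+\ell)$, then*
$$\mathfrak R_V\asymp\frac{\kappa(n+\ell)}N,\qquad \mathfrak R_E\asymp\frac{\kappa(n+\ell)}N+\min\Big\{1-\lambda_0,\sqrt{\frac{\kappa\ell}N}\Big\}.$$
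*If $N\le c\kappa(n+\ell)$, both are infinite.*

*(c) Suppose a procedure returns weights $\hat\alpha\in\mathbb R^n$ and has finite regret against either benchmark. Then, under every law in $\mathcal P(\kappa,\lambda_0)$, with probability at least $1-\delta$ we have $\mathbf 1^T\hat\alpha=1$, and hence $\lambda\mathcal L(\hat\alpha)\ge\mathcal L(\alpha^*)$.*

For fixed $n,\kappa,\delta$ and $\lambda_0<1$, the two rates are exactly $1/N$ and $1/\sqrt N$. Part (c) shows that the factor $1/\lambda$ paid by MEVA is paid by all weights with a uniform guarantee. MEEA has no such guarantee.

**Remark.** At fixed $\delta$ and for $N\ge C\kappa(n+\ell)$, the original MEVA has regret $O(\kappa n/N)$ against the MVA (Appendix A.4). Gaussian laws realize every $\lambda\in(0,1]$, so its regret against the MEA has order $\kappa n/N+1-\lambda_0$. It is therefore rate optimal among all procedures precisely when
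$$1-\lambda_0\lesssim \kappa n/N+\sqrt{\kappa/N}.$$

### 3.3 Computing the aggregation: MEVA with a monotone correction

Differences between models do not involve the target. They span the space
$$\mathcal D=\{v^TM:\mathbf 1^Tv=0\}=\{v^TZ:\mathbf 1^Tv=0\},$$
on which (4) holds. Let $\gamma$ minimize $\gamma^T\Gamma\gamma$ subject to $\mathbf 1^T\gamma=1$, and put $U=\gamma^TM$. Both $U$ and $\xi=Y-\alpha_V^TM$ are orthogonal to $\mathcal D$, and the models span $\mathcal D\oplus\mathbb RU$. Thus
$$\alpha^{*T}M=\alpha_V^TM+\rho U,\qquad\rho=\mathbb E[\xi U]/\mathbb E[U^2].\tag{5}$$
Only the single variable $U$ has uncontrolled tails. We estimate it, and replace $\rho U$ by a monotone function of the estimate.

Split the sample into four parts of size $\lfloor N/4\rfloor$, one for each step below. Put $\omega=\sqrt{\kappa\ell/N}$. "Median of means" refers to the median of $\lceil8\ell\rceil$ block averages.

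1. Form $K\asymp n+\ell$ blocks of equal size $m$, with $K$ odd and as large as Lemma 1 requires. For $V\in\{Z,M\}$, let $S_j$ be the average of $VV^T$ over block $j$, and choose
$$\hat a(V)\in\operatorname*{argmin}_{\mathbf 1^Ta=1}\Psi(a),\qquad\Psi(a)=\sup_{\mathbf 1^Ta'=1}\operatorname{med}_j\big(a^TS_ja-a'^TS_ja'\big).$$
Take $e_1$ if there is no minimizer. Set $\tilde\alpha=\hat a(Z)$, $y=Y-\tilde\alpha^TM$ and $\hat U=\hat a(M)^TM$.

2. Let $\hat\sigma^2$ be the median of means of $y^2$, and put $T=\hat\sigma(\kappa N/\ell)^{1/4}$.

3. Regress $[y]_T$ on $\hat U$ by least squares over nondecreasing functions $\mathbb R\to[-T,T]$, giving $\hat\phi_+$. Do the same over nonincreasing functions, giving $\hat\phi_-$.

4. Estimate $\|y-\phi(\hat U)\|^2$ by median of means for $\phi\in\{0,\hat\phi_+,\hat\phi_-\}$. Let $\hat\phi$ be the better of $\hat\phi_\pm$ if its estimate is below that of $0$ by more than $4C_1\hat\sigma^2\omega$, and let $\hat\phi=0$ otherwise. The absolute constant $C_1$ is fixed in Appendix A.3.

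The aggregate is $\hat f(M)=\tilde\alpha^TM+\hat\phi(\hat U)$.

The difficulty is that $\hat U$ is inaccurate when $U$ has heavy tails. The error in $\rho\hat U$ is controlled by the distance from $\rho U$ to an $L^4$ ball. We show that the best monotone correction improves on the linear one by the order of the square of that same distance. This gain absorbs the error, and keeps $n$ out of the square root.

### 3.4 Weights that depend on the input

Now let $X$ be uniform on $[0,1]^d$, and observe $N$ copies of $(X,M,Y)$. Define $A(x)$, $\alpha_V(x)$ and $\alpha^*(x)$ from the conditional law given $X=x$. Consider all laws such that:

- each conditional law belongs to $\mathcal P(\kappa,0)$;
- $\Lambda^{-1}\epsilon^2I\preceq A(x)\preceq\Lambda\epsilon^2I$ and $\mathbb E[Y^2|X=x]\le\Lambda$ for all $x$;
- the coordinates of $\alpha_V$ and $\alpha^*$ have $\beta$-Hölder norm at most $\Lambda$.

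The loss now also averages over $X$. Let $\mathfrak R_V^X$ and $\mathfrak R_E^X$ be the minimax values of $\epsilon^{-2}(\mathbb E\mathcal L(\hat f)-\mathcal L(\alpha))$ over this class, for $\alpha=\alpha_V$ and $\alpha=\alpha^*$. The infimum is over all procedures $\hat f(x,M)$.

**Theorem 2.** *Fix $n\ge2$, $d\ge1$, $\beta>0$, $\kappa\ge6$, and $\Lambda$ sufficiently large in terms of $n$. For all $N\ge1$ and $0<\epsilon\le1$,*
$$\mathfrak R_V^X\asymp N^{-\frac{2\beta}{2\beta+d}},\qquad\mathfrak R_E^X\asymp\min\Big\{1,\ \big(N\epsilon^{d/\beta}\big)^{-\frac{2\beta}{4\beta+d}}\Big\},$$
*with constants independent of $N$ and $\epsilon$. The first rate is attained by MEVA over bounded piecewise polynomial weights.*

The MVA is learned at the classical nonparametric rate, however accurate the models are. Competing uniformly with the MEA requires $N\gg\epsilon^{-d/\beta}$. More accurate models therefore widen the gap.

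## 4 Discussion

Under a kurtosis bound on the errors, the MVA is easier to learn than the MEA, and Theorems 1 and 2 quantify the difference. These are worst-case statements. For a fixed law with four moments and $\lambda<1$, equation (1) shows that MEEA eventually has the smaller loss.

The aggregate of Section 3.3 needs a bound on $\kappa$. We have not optimized its constants, and we do not claim that its first step can be computed in polynomial time. We also do not analyze the diagonal softmax approximation used in the experiments of Bourdais and Owhadi.

## References

- Audibert, J.-Y. (2009). Fast learning rates in statistical inference through aggregation. *Ann. Statist.*
- Audibert, J.-Y., Catoni, O. (2011). Robust linear least squares regression. *Ann. Statist.*
- Bates, J., Granger, C. (1969). The combination of forecasts. *Oper. Res. Q.*
- Boucheron, S., Lugosi, G., Massart, P. (2013). *Concentration Inequalities.* Oxford.
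- Bourdais, T., Owhadi, H. (2024). Minimal variance model aggregation. arXiv:2409.17267.
- Brunk, H. (1965). Conditional expectation given a σ-lattice and applications. *Ann. Math. Statist.*
- Depersin, J. (2020). Robust subgaussian estimation with VC-dimension. arXiv:2004.11734.
- Ehm, W., Gneiting, T., Jordan, A., Krüger, F. (2016). Of quantiles and expectiles. *JRSS B.*
- El Hanchi, A., Maddison, C., Erdogdu, M. (2024). Minimax linear regression under the quantile risk. *COLT.*
- Forster, J., Warmuth, M. (2002). Relative expected instantaneous loss bounds. *J. Comput. Syst. Sci.*
- Goldberg, P., Jerrum, M. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.*
- Granger, C., Ramanathan, R. (1984). Improved methods of combining forecasts. *J. Forecast.*
- Han, Q., Wellner, J. (2018). Robustness of shape-restricted regression estimators: an envelope perspective. arXiv:1805.02542.
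- Kuchibhotla, A., Patra, R. (2022). On least squares estimation under heteroscedastic and heavy-tailed errors. *Ann. Statist.*
- Lecué, G., Lerasle, M. (2020). Robust machine learning by median-of-means. *Ann. Statist.*
- Lecué, G., Mendelson, S. (2016). Performance of empirical risk minimization in linear aggregation. *Bernoulli.*
- Lugosi, G., Mendelson, S. (2020). Risk minimization by median-of-means tournaments. *J. Eur. Math. Soc.*
- Mourtada, J., Vaškevičius, T., Zhivotovskiy, N. (2021). Distribution-free robust linear regression. arXiv:2102.12919.
- Shamir, O. (2015). The sample complexity of learning linear predictors with the squared loss. *JMLR.*
- Stone, C. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*
- Tajdini, A., Lee, J., Scarlett, J., Jamieson, K. (2026). Optimal linear regression without a variance. arXiv:2611.27983.
- Tsybakov, A. (2003). Optimal rates of aggregation. *COLT.*
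- Yang, Y., Kuchibhotla, A., Tchetgen Tchetgen, E. (2023). Forster–Warmuth counterfactual regression. arXiv preprint.

## A The upper bound in Theorem 1

We use the following standard facts. See Boucheron et al. (2013) for the empirical process bounds.

**(F1)** Consider a family of sets indexed by $v\in\mathbb R^n$ and defined by a bounded number of polynomial inequalities of bounded degree. Its VC dimension is $O(n)$ (Goldberg & Jerrum, 1995). So, with probability at least $1-e^{-\ell}$, its empirical frequencies over $K$ i.i.d. points are uniformly within $C\sqrt{(n+\ell)/K}$ of the probabilities.

**(F2)** (Talagrand–Bousquet.) Let $\Xi=\sup_g|(P-P_N)g|$, where $P_N$ is the empirical law, $|g|\le2T$ and $Pg^2\le v$. With probability at least $1-e^{-t}$,
$$\Xi\le2\mathbb E\Xi+C\sqrt{vt/N}+CTt/N.$$

**(F3)** For $N\ge C\ell$, the median of means of a variable $F$ is within $C\|F\|\sqrt{\ell/N}$ of $\mathbb EF$, with probability at least $1-e^{-\ell}$.

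**(F4)** (von Bahr–Esseen.) For independent centered $F_i$ and $1\le q\le2$, we have $\mathbb E|\sum F_i|^q\le2\sum\mathbb E|F_i|^q$.

### A.1 Perturbation of the sum-to-one weights

Step 1 uses the min-max median-of-means estimator of Lecué & Lerasle (2020). We follow the VC analysis of Depersin (2020), and allow part of the residual to have only two moments.

**Lemma 1.** *Let $V\in\{Z,M\}$, and let $a_0$ minimize $\|a^TV\|$ subject to $\mathbf 1^Ta=1$. Fix a decomposition $a_0^TV=\zeta_1+\zeta_2$. If $K\ge C(n+\ell)$ and $m\ge32\kappa$, then with probability at least $1-e^{-\ell}$,*
$$\|(\hat a(V)-a_0)^TV\|\le5\tau,\qquad\tau=8\kappa^{1/4}\big(m^{-1/2}\|\zeta_1\|_4+4m^{-1/4}\|\zeta_2\|\big).$$

*Proof.* Let $\mathbb S=\{v:\mathbf 1^Tv=0,\ v^TAv=1\}$. For $v\in\mathbb S$, the variable $D=v^TV=v^TZ$ satisfies $\|D\|=1$, $\|D\|_4\le\kappa^{1/4}$ and $\mathbb E[D\,a_0^TV]=0$. So $v^TS_ja_0$ is the sum of the centered block averages of $D\zeta_1$ and $D\zeta_2$.

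The first average has $L^2$ norm at most $m^{-1/2}\kappa^{1/4}\|\zeta_1\|_4$. By (F4) and Hölder's inequality, the second has $L^{4/3}$ norm at most
$$4m^{-1/4}\|D\zeta_2\|_{4/3}\le4m^{-1/4}\kappa^{1/4}\|\zeta_2\|.$$
Thus $\mathbb E|v^TS_ja_0|\le\tau/8$.

Call block $j$ *good for $v$* if $v^TS_jv\ge1/2$ and $|v^TS_ja_0|\le\tau$. By the Chebyshev and Markov inequalities, this fails with probability at most $4\kappa/m+1/8\le1/4$. Apply (F1) to the i.i.d. matrices $S_j$. With probability at least $1-e^{-\ell}$, every $v\in\mathbb S$ has a strict majority of good blocks.

On this event, for $a=a_0+tv$ with $t\ge0$ and $v\in\mathbb S$,
$$\operatorname{med}_j(a^TS_ja-a_0^TS_ja_0)\ge t^2/2-2\tau t\ge-2\tau^2.$$
Hence $\Psi(a_0)\le2\tau^2$ and $\Psi(a_0+tv)\ge t^2/2-2\tau t$. Being lower semicontinuous and coercive, $\Psi$ has a minimizer. Any minimizer satisfies $t^2/2-2\tau t\le2\tau^2$, so $t\le5\tau$. ∎

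### A.2 Monotone regression with four moments

In this subsection $(W,y)$ is an arbitrary pair with $\|y\|_4\le R$. Let $\mathcal C$ be the closed convex cone of square-integrable variables that are almost surely nondecreasing functions of $W$. Let $\Pi$ be the $L^2$ projection onto $\mathcal C$. Then
$$\|y-\Pi y\|^2\le\|y-f\|^2-\|f-\Pi y\|^2\quad(f\in\mathcal C),\qquad\|\Pi y\|_4\le\|y\|_4.\tag{6}$$

The first inequality holds for every closed convex set. The second is classical (Brunk, 1965). To check it, put $\phi=\Pi y$. Since $\phi\pm s[\phi]_t^3\in\mathcal C$ for small $s$, we have $\mathbb E[(y-\phi)[\phi]_t^3]=0$. Therefore $\|[\phi]_t\|_4^4\le\|y\|_4\|[\phi]_t\|_4^3$, and we let $t\to\infty$.

Heavy-tailed isotonic regression has been studied by Han & Wellner (2018) and Kuchibhotla & Patra (2022). We need a high-probability bound for a misspecified model, with no conditional moment assumption.

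**Lemma 2.** *Let $T>0$ and $\ell\ge1$. Given $N$ i.i.d. copies of $(W,y)$, let $\hat\phi$ minimize $P_N([y]_T-\phi(W))^2$ over nondecreasing $\phi:\mathbb R\to[-T,T]$. With probability at least $1-e^{-\ell}$,*
$$\|y-\hat\phi(W)\|^2\le\|y-\Pi y\|^2+C\Big(\frac{R^4}{T^2}+\frac{T^2\ell}N\Big),\qquad\|\hat\phi(W)\|_4^4\le C\Big(R^4+\frac{T^4\ell}N\Big).$$

*Proof.* Put $z=[y]_T$ and $\phi_0=\Pi z$. Clipping preserves $\mathcal C$ and cannot increase the distance to $z$, so $|\phi_0|\le T$. Define
$$\Delta=\hat\phi-\phi_0,\qquad\mathcal E=\|z-\hat\phi\|^2-\|z-\phi_0\|^2.$$
By (6), $\|\phi_0\|_4\le R$ and $\|\Delta\|^2\le\mathcal E$.

*A bound at each level.* For $|s|\le T$ and an upper set $H\subset\mathbb R$, put
$$g_{s,H}=(s-z)\big(\mathbb I\{W\in H\}-\mathbb I\{\phi_0(W)>s\}\big),\qquad F_s=\sup_H\Big\{(P-P_N)g_{s,H}-\frac{Pg_{s,H}^2}{32T}\Big\}\ge0.$$
We claim that
$$\mathbb P(F_s>CTt/N)\le2e^{-t}\qquad(t\ge1).\tag{7}$$

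Each $H$ contains or is contained in $\{\phi_0>s\}$. So $g_{s,H}=\pm(s-z)\mathbb I\{W\in I\}$, where $I$ ranges over one of two nested families of intervals. Fix one family and keep the members with $Pg^2\le v$. Their union obeys the same bound, by monotone convergence.

After symmetrization, and conditionally on the sample, the sums over these nested intervals are partial sums of independent centered variables. Doob's inequality gives $\mathbb E\sup|(P-P_N)g|\le4\sqrt{v/N}$.

Apply (F2) with $v_j=2^jT^2t/N$ and deviation parameter $t+j+1$, for each $j\ge0$. Outside an event of probability $e^{-t}$, the $j$-th supremum is at most
$$C\frac{Tt}N\big(2^{j/2}\sqrt{j+2}+j+2\big)\quad\text{for all }j.$$
For $j\ge1$ and $v_{j-1}<Pg^2\le v_j$, the term subtracted in $F_s$ is at least $2^{j-6}Tt/N$. The difference is thus at most $CTt/N$, uniformly in $j$. This proves (7).

By (7), $\|F_s\|_\ell\le CT\ell/N$. The Minkowski and Markov inequalities then give, with probability at least $1-e^{-\ell}$,
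$$\int_{-T}^TF_s\,ds\le CT^2\ell/N.\tag{8}$$

*Integration over the levels.* Let $H_s=\{\hat\phi>s\}$. The threshold representation of the square loss (see Ehm et al., 2016) is
$$(z-\hat\phi)^2-(z-\phi_0)^2=2\int_{-T}^Tg_{s,H_s}\,ds.$$
The empirical mean of the left side is nonpositive. Hence
$$\mathcal E\le2\int F_s\,ds+\frac1{16T}\int Pg_{s,H_s}^2\,ds.$$
Since $|\Delta|\le2T$ and $\|z-\phi_0\|_4\le2R$,
$$\int Pg_{s,H_s}^2\,ds=\mathbb E\Big|\int_{\phi_0}^{\hat\phi}(s-z)^2ds\Big|\le2\,\mathbb E\big[|\Delta|\big((z-\phi_0)^2+\Delta^2\big)\big]\le8R^2\sqrt{\mathcal E}+4T\mathcal E.$$
Using $R^2\sqrt{\mathcal E}/(2T)\le\mathcal E/4+R^4/(4T^2)$ and (8), we obtain
$$\mathcal E\le C(R^4/T^2+T^2\ell/N).$$

*Removing the clipping.* Pointwise, $(y-\hat\phi)^2\le(z-\hat\phi)^2+4y^2\mathbb I\{|y|>T\}$, and the last term has mean at most $4R^4/T^2$. Also
$$\|z-\phi_0\|\le\|[y]_T-[\Pi y]_T\|\le\|y-\Pi y\|.$$
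This proves the first assertion. The second follows from $\|\phi_0\|_4\le R$ and $\|\Delta\|_4^4\le4T^2\mathcal E$. ∎

### A.3 Proof of Theorem 1(a)

Put $\eta=\kappa(n+\ell)/N\asymp\kappa/m$. By hypothesis, $\eta$ is below a sufficiently small absolute constant. We intersect eight events. Each fails with probability at most $e^{-\ell}=\delta/8$, conditionally on the earlier parts of the sample.

*Step 1.* Let $R=\sqrt2\kappa^{1/4}\sigma$. Let $b$ be the $L^2$ distance from $\rho U$ to the closed convex set $\{g:\|g\|_4\le R\}$, and let $g_0$ be the nearest point. These depend only on the law. Define two elements of $\mathcal D$:
$$D_1=(\tilde\alpha-\alpha_V)^TM,\qquad D_2=\rho(\hat U-U).$$

Apply Lemma 1 to $V=Z$ with $\zeta_1=\alpha_V^TZ$ and $\zeta_2=0$, noting that $\|\zeta_1\|_4\le\kappa^{1/4}\sigma$. If $\rho\ne0$, apply it also to $V=M$ with $\zeta_1=g_0/\rho$ and $\zeta_2=U-g_0/\rho$. If $\rho=0$, then $D_2=0$. With $r=C\sigma\sqrt\eta\le\sigma$, we get
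$$\|D_1\|\le r,\qquad\|D_2\|\le r+C\eta^{1/4}b\le r+b/4.\tag{9}$$

Since $y=\xi-D_1$ and $\xi\perp\mathcal D$,
$$\sigma^2\le\|y\|^2=\mathcal L(\tilde\alpha)\le\sigma^2+r^2\le2\sigma^2.\tag{10}$$
As $y=-\tilde\alpha^TZ$, assumption (4) gives $\|y\|_4\le R$.

*The gain absorbs the error.* Let $\phi$ be the projection of $y$ onto the nondecreasing functions of $\hat U$ if $\rho\ge0$, and onto the nonincreasing ones otherwise. The cone in question contains $\rho\hat U$. By (6), $\|\phi\|_4\le R$, so
$$b^2\le\|\rho U-\phi\|^2\le2\|\rho\hat U-\phi\|^2+2\|D_2\|^2.$$

By (5), $y-\rho\hat U=(Y-\alpha^{*T}M)-D_1-D_2$, and the first term is orthogonal to $\mathcal D$. Using (6) and (9),
$$\begin{aligned}\|y-\phi\|^2&\le\mathcal L(\alpha^*)+\|D_1+D_2\|^2-\|\rho\hat U-\phi\|^2\\&\le\mathcal L(\alpha^*)+2\|D_1\|^2+3\|D_2\|^2-b^2/2\\&\le\mathcal L(\alpha^*)+8r^2+3b^2/8-b^2/2\\&\le\mathcal L(\alpha^*)+8r^2.\end{aligned}\tag{11}$$

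*Steps 2 and 3.* By (F3), $\big|\hat\sigma^2-\|y\|^2\big|\le C\sigma^2\omega$, so $\sigma^2/2\le\hat\sigma^2\le4\sigma^2$. Consequently
$$R^4/T^2\asymp T^2\ell/N\asymp\sigma^2\omega,\qquad T^4\ell/N\asymp\kappa\sigma^4.$$
Apply Lemma 2 with $W=\hat U$ and with $W=-\hat U$. Together with (11), it gives
$$\min_\pm\|y-\hat\phi_\pm(\hat U)\|^2\le\mathcal L(\alpha^*)+8r^2+C\sigma^2\omega,\qquad\|\hat\phi_\pm(\hat U)\|_4\le C\kappa^{1/4}\sigma.\tag{12}$$

*Step 4.* Each of the three squared residuals has $L^2$ norm at most $C\sqrt\kappa\,\sigma^2$. By (F3), all three estimates are accurate to within $C_1\sigma^2\omega$, which defines $C_1$. The acceptance margin lies between $2C_1\sigma^2\omega$ and $16C_1\sigma^2\omega$. Whether or not a correction is accepted, it follows that
$$\mathcal L(\hat f)\le\|y\|^2\qquad\text{and}\qquad\mathcal L(\hat f)\le\min_\pm\|y-\hat\phi_\pm(\hat U)\|^2+18C_1\sigma^2\omega.$$

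With (10) and (12), this proves (a). Since $\mathcal L(\alpha_V)=\mathcal L(\alpha^*)+(1-\lambda)\sigma^2$, it also proves the upper bounds in (b). ∎

### A.4 The original MEVA

This bound is of the type proved by Lecué & Mendelson (2016). Let $\hat A$ be the empirical version of $A$. The blocks of Step 1 cover at least $N/8$ observations, so on the event of Lemma 1 we have $v^T\hat Av\ge1/32$ for all $v\in\mathbb S$.

Write $\hat\alpha_V=\alpha_V+tv$ with $v\in\mathbb S$. The optimality condition $v^T\hat A\hat\alpha_V=0$ gives $|t|\le32\sup_{v\in\mathbb S}|v^T\hat A\alpha_V|$. Expanding in an orthonormal basis of $\mathcal D$ and using (4), the squared supremum has mean at most $(n-1)\kappa\sigma^2/N$. By Markov's inequality, with probability at least $1-\delta$,
$$\mathcal L(\hat\alpha_V)-\sigma^2=t^2\le C\sigma^2\kappa n/(N\delta).$$

## B The lower bounds in Theorem 1

We use $e^{-\ell}\ge\delta^2$, and $(1-p)^N\ge e^{-2Np}$ for $p\le1/2$.

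### B.1 The cost common to both benchmarks

Let $k=n-1$ and $p=3/\kappa\le1/2$. Take independent $B_p$, $W,g\sim\mathcal N(0,1)$ and $G\sim\mathcal N(0,I_k)$. For $\theta\in\mathbb R^k$, set
$$M=W\mathbf 1+(0,B_pG),\qquad Y=W+B_p(\theta^TG+g).$$
Then $Z$ is $B_p$ times an independent nondegenerate Gaussian vector, so (4) holds with constant $3/p=\kappa$. The regression function $f_\theta=W+\theta^TB_pG$ is a sum-to-one combination of the models. Thus $\alpha_V=\alpha^*$, $\lambda=1$ and $\sigma^2=p$.

The law of $M$ does not depend on $\theta$. Projecting $\hat f$ onto the affine space $\{f_\theta\}$ therefore defines an estimator $\hat\theta$ with
$$\mathcal L(\hat f)-\sigma^2=\|\hat f-f_\theta\|^2\ge\sigma^2|\hat\theta-\theta|^2.$$

Under the prior $\mathcal N(0,t^2I)$, the posterior of $\theta$ is Gaussian with covariance $(H+t^{-2}I)^{-1}$, where $H=\sum_i(B_p^i)^2G^iG^{iT}$. By Anderson's inequality, a ball of given radius has the largest posterior mass when it is centered at the posterior mean.

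*Large samples.* Suppose $N\ge C\kappa(n+\ell)$ and take $t=1$. Then $\mathbb E\operatorname{tr}(H+I)\le2kNp$. With probability at least $1/2$, at least $k/2$ eigenvalues of $H+I$ are therefore at most $8Np$. Averaging over the prior,
$$\mathbb P(|\hat\theta-\theta|^2>r)\ge\tfrac12\mathbb P\big(\chi^2_{\lceil k/2\rceil}>8Npr\big).$$
For a small absolute $c$, we have $\mathbb P(\chi_j^2>cj)\ge1/2>2\delta$ for all $j\ge1$, and $\mathbb P(\chi_1^2>c\ell)\ge\sqrt\delta>2\delta$. So the right side exceeds $\delta$ when $r$ is a small multiple of $\kappa(n+\ell)/N$. This bounds both $\mathfrak R_V$ and $\mathfrak R_E$ from below.

*Small samples.* Suppose $N\le c\kappa(n+\ell)$. Then $Np\le k/2$ or $Np\le\ell/5$. In the first case, fewer than $k$ of the $B_p^i$ are nonzero with probability at least $1/2$. In the second, all of them vanish with probability at least $e^{-2\ell/5}>\delta$.

Either way, $H$ is singular with probability greater than $\delta$, and the posterior then has variance $t^2$ in some direction. Letting $t\to\infty$ gives $\mathfrak R_V=\mathfrak R_E=\infty$.

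### B.2 The additional cost of the MEA

The law (2) satisfies (4) whenever $\vartheta^4\le\kappa p/2$. Indeed, $1+6\vartheta^2+\kappa/2\le\kappa(1+\vartheta^2)^2$, so the bound holds for $Z_1$. Every $v^TZ$ is a multiple of $Z_1$ plus an independent centered Gaussian, which preserves the bound because $\kappa\ge3$.

Take $\epsilon=1$, $p=\ell/(8N)$ and $\vartheta=\pm\sqrt D$, where $D=\min\{1-\lambda_0,\omega/4\}$. By (3), both laws lie in $\mathcal P(\kappa,\lambda_0)$ and have $\sigma^2\le2$. They share the law of $M$, and their regression functions are at distance $2\sqrt D$. Every $f$ thus has excess loss at least $D$ over the MEA under one of them.

Couple the two samples by using the same $B_p^i,G^i,\varsigma^i$. They coincide when there is no spike, which has probability at least $e^{-\ell/4}\ge\sqrt\delta>2\delta$. Under one of the two laws, the excess loss is therefore at least $D$ with probability greater than $\delta$. Hence $\mathfrak R_E\ge D/2$. Together with B.1, this completes (b).

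### B.3 Weights must sum to one

This is a rare-event argument in the spirit of Shamir (2015). Suppose $q=\mathbb P(\mathbf 1^T\hat\alpha\ne1)>\delta$ under some law in the class. Add an independent variable $tB_p$ to the target and to every model. The errors are unchanged, and the new loss is
$$\mathcal L'(\alpha)=\mathcal L(\alpha)+t^2p\,(1-\mathbf 1^T\alpha)^2.$$
So $\sigma$ is unchanged, $\lambda$ does not decrease, and $\Gamma$ stays invertible. The new law is in the class.

Choose $p$ with $(1-p)^Nq>\delta$. With probability $(1-p)^Nq$, the sample is unaltered and $\mathbf 1^T\hat\alpha\ne1$. On this event, $\mathcal L'(\hat\alpha)\to\infty$ as $t\to\infty$, while both benchmarks have loss at most $\sigma^2$. The regret is therefore infinite, which proves (c). ∎

## C Proof of Theorem 2

Constants may now depend on $n,d,\beta,\kappa,\Lambda$. We partition $[0,1]^d$ into cubes $Q$ of side $h$. "Polynomial" means of degree less than $\beta$.

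### C.1 Upper bound for the MVA

Let $\mathcal A_Q$ be the affine space of polynomial maps $a:Q\to\mathbb R^n$ with $\mathbf 1^Ta\equiv1$. Define
$$\|a\|_Q^2=\epsilon^{-2}\,\mathbb E[(a(X)^TZ)^2\mid X\in Q].$$
This norm is equivalent to the normalized $L^2(Q)$ norm. On polynomials it is therefore equivalent to the supremum norm, uniformly in $h$.

Every sum-to-one map satisfies $\|a\|_Q^2=\|\alpha_V\|_Q^2+\|a-\alpha_V\|_Q^2$, and a Taylor polynomial of $\alpha_V$ lies in $\mathcal A_Q$. So the minimizer $a_Q$ of the norm on $\mathcal A_Q$ obeys $\|a_Q\|_Q^2\le\|\alpha_V\|_Q^2+Ch^{2\beta}$. Also $\|a_Q\|_Q\le\|e_1\|_Q\le\sqrt\Lambda$, so $\sup_Q|a_Q|\le C_2$ for a known constant $C_2$.

Let $\hat a$ minimize $\sum_{X^i\in Q}(a(X^i)^TZ^i)^2$ over $a\in\mathcal A_Q$ with $\sup_Q|a|\le C_2$. Condition on the number $N_Q\ge1$ of observations in $Q$. Take an orthonormal basis $(v_j)$ of the direction space of $\mathcal A_Q$, and put
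$$F_j=v_j(X)^TZ/\epsilon,\qquad\zeta=a_Q(X)^TZ/\epsilon.$$
Given $X\in Q$, these variables have bounded fourth moments, $\mathbb E[FF^T]=I$ and $\mathbb E[\zeta F]=0$.

By Chebyshev's inequality, the empirical mean of $FF^T$ is at least $I/2$ except with probability $C/N_Q$. When it is, comparing the empirical losses of $\hat a$ and $a_Q$ gives
$$\|\hat a-a_Q\|_Q\le4\Big|\frac1{N_Q}\sum_{X^i\in Q}\zeta^iF^i\Big|.$$
In all cases $\|\hat a-a_Q\|_Q\le C$. Hence $\mathbb E[\|\hat a-a_Q\|_Q^2\mid N_Q]\le C/(N_Q+1)$, which also holds for $N_Q=0$.

Now $\mathbb E[1/(N_Q+1)]\le1/(Nh^d)$ and $\|\hat a\|_Q^2=\|a_Q\|_Q^2+\|\hat a-a_Q\|_Q^2$. Averaging over the cubes gives
$$\mathfrak R_V^X\le C\big(h^{2\beta}+(Nh^d)^{-1}\big).$$
Take $h^{-1}=\lceil N^{1/(2\beta+d)}\rceil$.

### C.2 Lower bound for the MVA

Let $W,G_1,\dots,G_{n-1}$ be independent signs and $g$ an independent standard Gaussian. For $\theta$ in the unit Hölder ball, put
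$$M=W\mathbf 1+\epsilon(0,G),\qquad Y=W+\epsilon G_1(\theta(X)+g).$$
The variable $G_1g$ is Gaussian and independent of the signs, so (4) holds conditionally on $X$ with constant $3$. Both benchmarks equal the regression function $M_1+\theta(X)(M_2-M_1)$. The law is in the class when $\Lambda$ is large in terms of $n$.

The excess loss is at least $\epsilon^2\int(\hat\theta-\theta)^2$, where $\hat\theta(x)=\epsilon^{-1}\mathbb E_M[\hat f(x,M)G_1]$. The data consist of the pairs $(X^i,\theta(X^i)+g^i)$ and independent signs. In this Gaussian regression model, the minimax integrated squared error is at least $cN^{-2\beta/(2\beta+d)}$ (Stone, 1982).

### C.3 Upper bound for the MEA

The predictor $M_1$ shows that $\mathfrak R_E^X\le\Lambda$. For the other bound we use the estimator of Forster & Warmuth (2002) on a series basis, as do Yang et al. (2023).

Let $\Phi$ be the vector of the $J\le Ch^{-d}$ features $\mathbb I\{X\in Q\}X^jM_k$, where $X^j$ runs over monomials of degree less than $\beta$. Let $y=Y-M_1$, so that $\|y\|_4^2\le C\epsilon^2$. Since $\mathbb E[|M|^2\mid X]\le C$, Taylor approximation of $\alpha^*$ gives
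$$L_\Phi:=\inf_\theta\|y-\theta^T\Phi\|^2\le\mathcal L(\alpha^*)+Ch^{2\beta}.$$

Let $\hat\theta$ be the minimum-norm least squares fit of $y$ on $\Phi$. For a new observation, let $w\in[0,1]$ be its leverage among the $N+1$ feature vectors. Predict $\hat f=M_1+(1-w)^2\hat\theta^T\Phi$.

By the leave-one-out identity, the residual of the new point in the fit on all $N+1$ points is $e=(1-w)(y-\hat\theta^T\Phi)$. Convexity of the square gives
$$(Y-\hat f)^2\le(1-w)^2(y-\hat\theta^T\Phi)^2+\big(1-(1-w)^2\big)y^2\le e^2+2wy^2.$$
Exchangeability yields $\mathbb Ee^2\le L_\Phi$ and $\mathbb Ew^2\le\mathbb Ew\le J/(N+1)$. By the Cauchy–Schwarz inequality,
$$\mathfrak R_E^X\le C\big(\epsilon^{-2}h^{2\beta}+(Nh^d)^{-1/2}\big).$$
Taking $h^{-1}=\lceil(N/\epsilon^4)^{1/(4\beta+d)}\rceil$ gives $\mathfrak R_E^X\le C(N\epsilon^{d/\beta})^{-2\beta/(4\beta+d)}$.

### C.4 Lower bound for the MEA

Choose
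$$p=\tfrac12\min\big\{1,(N\epsilon^{d/\beta})^{-4\beta/(4\beta+d)}\big\},\qquad h^{-1}=\big\lceil(\epsilon p^{1/4})^{-1/\beta}\big\rceil.$$
Then $h^\beta\le\epsilon p^{1/4}\le(2h)^\beta$, and
$$Nph^d\le N\epsilon^{d/\beta}p^{1+d/(4\beta)}\le1/2.$$

Fix a nonzero smooth $\varphi$ with compact support in $(0,1)^d$ and $|\varphi|\le1$. Let $\varphi_Q$ be its rescaling to the cube $Q$. For signs $s_Q$, let the conditional law given $X=x$ be (2) with
$$\vartheta(x)=p^{1/4}\sum_Qs_Q\varphi_Q(x).$$

Since $\vartheta^4\le p$, condition (4) holds by B.2. After multiplying $\varphi$ by a small constant depending only on $\beta$ and $d$, the function $\epsilon\vartheta$ has Hölder norm at most $1$. Furthermore $\mathbb E[Y^2|X]\le5$ and
$$\epsilon^{-2}A(x)=(1+\vartheta(x)^2)\mathbf 1\mathbf 1^T+\operatorname{diag}(0,I_{n-1}).$$
By (3), all these laws are in the class.

Give the signs independent uniform priors. With probability at least $1-Nph^d\ge1/2$, the cube $Q$ contains no observed spike, and the data then do not depend on $s_Q$. In that case, the posterior mean of the excess loss on $Q$ is at least
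$$\epsilon^2\int_Q\vartheta^2=\epsilon^2\sqrt p\,h^d\int\varphi^2.$$
Summing over the cubes gives $\mathfrak R_E^X\ge\frac12\sqrt p\int\varphi^2$, which is the stated order. ∎
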